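\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Qm}{\widehat{\mathbb{Q}}_m}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mmd}{\operatorname{MMD}}

\title{A Short Proof of Global Convergence\\ for Preconditioned Minimum MMD Estimation}
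\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum maximum mean discrepancy (MMD) estimators are defined by an optimization problem that is usually non-convex. Kang, Sharrock, Cheng, Briol and Chen (2026) proved that a preconditioned gradient descent (PGD) scheme approaches the global minimum under gradient-dominance and projection-residual conditions. Their proof compares each update with two auxiliary updates and relies on a convolution identity between kernels of different lengthscales. We give a short, self-contained proof that needs neither. The ridge penalty defining the update absorbs the Taylor remainder of the objective, so descent follows in three lines from the optimality of the update. The argument also removes the growth condition on the sample size $m$, which now only has to diverge, and gives a non-asymptotic bound with sampling error $\calO(1/m)$.
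\end{abstract}

\section{Introduction}

Many statistical models $\{\Pb_\theta:\theta\in\Theta\}$ are easy to simulate but have no tractable likelihood. One can fit such a model to a distribution $\Qb$ by minimizing the maximum mean discrepancy (MMD) between $\Pb_\theta$ and $\Qb$ \citep{gretton,briol}. The resulting estimators are consistent and robust to contamination \citep{briol,cherief}, but computing them is in general a non-convex problem.

\citet{kang} introduced a preconditioned gradient descent (PGD) scheme with a varying kernel lengthscale for this problem. Their main result, Theorem~4.6, states that the expected squared MMD tends to its global minimum under a gradient-dominance condition and a projection-residual condition. The proof first establishes descent for a nonparametric update. It then compares that update with a PGD update that uses $\Qb$, and compares the latter with the actual update, which uses $m$ samples from $\Qb$. This takes three propositions and six lemmas. For Mat\'ern kernels it also uses Bernstein functions and the theorems of Schoenberg and Bochner. We know of no other proof, and so we ask:
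\begin{center}
\emph{``Does the convergence of PGD follow directly from the regression problem that defines its update?''}
\end{center}

In this paper, we show that it does. The update minimizes a least-squares error plus a ridge penalty $\lambda_t|u|^2$. A step $-\gamma_tu$ has a Taylor remainder of at most $L\gamma_t^2|u|^2$. Once $L\gamma_t\le\lambda_t$, the penalty pays for this remainder, and the change in the squared MMD is controlled by the \emph{optimal value} of the regression problem. The projection-residual condition supplies a vector at which to test that value. This gives our one descent inequality, Proposition~\ref{prop:descent}, and iterating it gives Theorem~\ref{thm:p}. Both cases of the theorem of Kang et al.\ follow, for both kernel families (Corollary~\ref{cor:kang}). We also give a short proof of their nonparametric theorem (Theorem~\ref{thm:np}), which the parametric proof does not use.

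\vspace{1mm}
\noindent\textbf{Notations:}
We write $|\cdot|$ for the Euclidean norm and $X_\#\mu$ for the law of $X$ under $\mu$. The space $L_2^d(\mu)$ of square-integrable $\R^d$-valued maps has inner product $\langle\cdot,\cdot\rangle_\mu$ and norm $\|\cdot\|_\mu$. We drop the subscript when $\mu$ is clear. The empirical measure of $m$ independent draws from $\Qb$ is $\Qm$, and $\E_m$ is the expectation over these draws.

\section{Background \& Related Work}

In this section, we recall the MMD and identify the earlier ideas on which the proof draws.

\vspace{1mm}
\noindent\textbf{Maximum mean discrepancy.}
Let $k_a$ be a bounded positive semi-definite kernel with lengthscale $a>0$ and reproducing kernel Hilbert space $\calH_a$. The witness function of two probability measures is $f_{a,\Pb,\Qb}=\int k_a(\cdot,y)\,\dd(\Pb-\Qb)(y)$, and $\mmd_a(\Pb,\Qb)=\|f_{a,\Pb,\Qb}\|_{\calH_a}$. For independent $X,X'\sim\Pb$ and $Y,Y'\sim\Qb$, the reproducing property gives
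\begin{equation}\label{eq:mmd}
\mmd_a^2(\Pb,\Qb)=\E\,k_a(X,X')-2\,\E\,k_a(X,Y)+\E\,k_a(Y,Y').
\end{equation}
Our kernels take values in $[0,1]$, so $\mmd_a^2\le2$.

\vspace{1mm}
\noindent\textbf{MMD descent.}
\citet{arbel} introduced the MMD gradient flow and proved a descent lemma for its discretization, of which Lemma~\ref{lem:taylor} is a variant. The PGD scheme, the assumptions and the asymptotic conclusions below are due to \citet{kang}; their work also forms Chapter~5 of \citet{chen}. We keep three of their elementary steps and prove them again here. These are differentiating the kernel in its lengthscale (their Lemma~E.1), testing the ridge objective at the vector given by the residual condition (their Lemma~B.2), and bounding the sampling error of the witness gradient by $\mmd_a(\Qm,\Qb)$ (in their Proposition~B.4).

\vspace{1mm}
\noindent\textbf{Damped Gauss--Newton and inexact gradient methods.}
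PGD is a Levenberg--Marquardt, or damped Gauss--Newton, scheme. Related schemes for Wasserstein gradient flows appear in \citet{jin} and \citet{dumont}; the latter prove convergence of an implicit version under convexity. The idea that enough damping turns the subproblem into an upper bound on the objective is classical for least-squares and composite problems \citep{nesterov,drusvyatskiy,marumo}. Gradient dominance goes back to \citet{polyak}; see also \citet{karimi}. \citet{ajalloeian} combine it with gradients that have both a relative and an absolute error, and our descent inequality has the same shape as theirs. \citet{csillag} treat relative errors in function space. Our contribution is to show that these ideas apply to the empirical PGD update directly. We do not invoke the results of any of these papers.

\section{Nonparametric MMD Descent as Inexact Gradient Descent}

In this section, we treat the scheme without a parametric model, which shows how the varying lengthscale is handled. Fix a target lengthscale $\ell>0$ and probability measures $\Pb_0,\Qb$ on $\R^d$, and let
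\begin{equation}\label{eq:np}
\Pb_{t+1}=(\Id-\gamma_t\nabla f_{\ell_t,\Pb_t,\Qb})_\#\Pb_t .
\end{equation}
Throughout the paper, the step sizes and lengthscales are deterministic sequences with
\begin{equation}\label{eq:schedule}
\gamma_t>0,\qquad\gamma_t\to0,\qquad\textstyle\sum_t\gamma_t=\infty,\qquad\ell_t\ge\ell,\qquad\eta_t:=1-\ell/\ell_t\to0 .
\end{equation}

\begin{ass}[Kernel]\label{ass:kernel}
We have $k_a(x,y)=\psi_a(x-y)$, where $\psi_a$ is Gaussian, or Mat\'ern of smoothness $s>1$:
\[
\psi_a(x)=e^{-|x|^2/(2a^2)}\qquad\text{or}\qquad
\psi_a(x)=\frac{2^{1-s}}{\Gamma(s)}\Big(\frac{\sqrt{2s}\,|x|}{a}\Big)^sK_s\Big(\frac{\sqrt{2s}\,|x|}{a}\Big).
\]
Here $K_s$ is the modified Bessel function of the second kind.
\end{ass}
Set $\sigma=1$ in the Gaussian case and $\sigma=\sqrt{s/(s-1)}$ in the Mat\'ern case, and let $B:=\sigma/\ell$.

\begin{theorem}[Convergence of nonparametric descent]\label{thm:np}
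Let Assumption~\ref{ass:kernel} and Eq.~\eqref{eq:schedule} hold. If the iterates of Eq.~\eqref{eq:np} satisfy $(\ell_t/\ell)^d\|\nabla f_{\ell,\Pb_t,\Qb}\|_{\Pb_t}^2\ge C\mmd_\ell^2(\Pb_t,\Qb)$ for some $C>0$ and all $t$, then $\mmd_\ell^2(\Pb_t,\Qb)\to0$.
\end{theorem}

Appendix~\ref{app:np} contains the proof. The statement includes Theorem~3.1 of \citet{kang}. They obtain the factor $(\ell_t/\ell)^d$ in their descent lemma by writing $k_{\ell_t}$ as a convolution of $k_\ell$ with a positive measure. Since the factor tends to one, there is no need to match it. It is enough that $\nabla f_{\ell_t,\Pb,\Qb}$ and $\nabla f_{\ell,\Pb,\Qb}$ differ uniformly by $\calO(\eta_t)$.

\section{Parametric MMD Descent as Ridge Regression}

In this section, we state the descent inequality and the main theorem. Let $\Theta\subseteq\R^p$ be convex, let $\rho$ be a probability measure on a latent space, and let $\Pb_\theta=(G_\theta)_\#\rho$ for an $\R^d$-valued generator $G_\theta$. The objective is $F(\theta):=\mmd_\ell^2(\Pb_\theta,\Qb)$.

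\begin{ass}[Regularity of $G_\theta$]\label{ass:G}
Each map $\theta\mapsto G_\theta(z)$ is $C^2$. There are positive constants with $\|\partial_{\theta_i}G_\theta\|_\rho^2\le\fT_2$ and $\|\partial_{\theta_i}\partial_{\theta_j}G_\theta\|_\rho^2\le\fT_3$ for all $\theta\in\Theta$ and all $i,j$.
\end{ass}

Set $L:=2p(B^2\fT_2+B\sqrt{\fT_3})$. Let $A_\theta:\R^p\to L_2^d(\rho)$ be the Jacobian, $A_\theta u=\sum_iu_i\,\partial_{\theta_i}G_\theta$. At an iterate $\theta_t$, write $A_t=A_{\theta_t}$ and define three elements of $L_2^d(\rho)$:
\[
v_t=\nabla f_{\ell,\Pb_{\theta_t},\Qb}\circ G_{\theta_t},\qquad
w_t=\nabla f_{\ell_t,\Pb_{\theta_t},\Qb}\circ G_{\theta_t},\qquad
\widehat w_t=\nabla f_{\ell_t,\Pb_{\theta_t},\Qm}\circ G_{\theta_t}.
\]
Given deterministic ridge parameters $\lambda_t>0$, the empirical PGD scheme of \citet{kang} is
\begin{equation}\label{eq:pgd}
\theta_{t+1}=\theta_t-\gamma_t\Delta_t,\qquad\Delta_t=(A_t^*A_t+\lambda_t\Id)^{-1}A_t^*\widehat w_t .
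\end{equation}
A run with horizon $T$ uses one sample of size $m=m(T)$ at every step. As in their proof, the iterates are taken to lie in $\Theta$; see Remark~\ref{rem:domain}. By the normal equations,
\begin{equation}\label{eq:ridge}
\Delta_t\ \text{ minimizes }\ \Phi_t(u):=\|A_tu-\widehat w_t\|_\rho^2+\lambda_t|u|^2\ \text{ over }u\in\R^p .
\end{equation}

\begin{ass}[Projection residual]\label{ass:residual}
There are constants $\fR\in[0,1)$ and $\calU<\infty$ such that almost surely, at every step of every run, some $u_t^\star\in\R^p$ satisfies $\|A_tu_t^\star-w_t\|_\rho\le\fR\|w_t\|_\rho$ and $|u_t^\star|\le\calU$.
\end{ass}

These are the three assumptions of \citet{kang}, except that we need neither their second-moment bound $\fT_1$ on $G_\theta$ nor that $u_t^\star$ be a least-squares solution. Write $\kappa:=1-\fR^2\in(0,1]$.

\begin{prop}[Descent of the empirical update]\label{prop:descent}
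Let Assumptions~\ref{ass:kernel}--\ref{ass:residual} hold, and put $\varepsilon_t:=2B\eta_t+B\mmd_{\ell_t}(\Qm,\Qb)$. If $L\gamma_t\le\lambda_t$, then almost surely
\[
F(\theta_{t+1})-F(\theta_t)\le\gamma_t\Big(-\frac\kappa2\|v_t\|_\rho^2+\frac9\kappa\,\varepsilon_t^2+\lambda_t\calU^2\Big).
\]
\end{prop}

We prove this in Appendix~\ref{app:descent}. The inequality holds sample by sample, and $\varepsilon_t$ does not involve $\theta_t$. The dependence of the iterates on the data therefore needs no separate treatment.

\begin{rem}[Role of the ridge penalty]
Kang et al.\ discard the penalty $\lambda_t|\Delta_t|^2$ in their Lemma~B.2. They then control the Taylor remainder and the sampling error through the bound $\lambda_t^{-1}$ on the norm of the preconditioner. This leads to the exponents $2/5$ and $3/5$ in Corollary~\ref{cor:kang}. We keep the penalty and never estimate $|\Delta_t|$, so no negative power of $\lambda_t$ appears.
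\end{rem}

\begin{theorem}[Global convergence of PGD]\label{thm:p}
Let Assumptions~\ref{ass:kernel}--\ref{ass:residual} and Eq.~\eqref{eq:schedule} hold. Suppose that $\lambda_t\to0$, that $\lambda_t\ge L\gamma_t$ for all large $t$, and that $m(T)\to\infty$. Define $F_\star$ in either of two ways.
\begin{enumerate}
\item[\textup{(i)}] \textbf{Well-specified case.} $F_\star=0$.
\item[\textup{(ii)}] \textbf{Mis-specified case.} $F_\star=\inf_{\theta\in\Theta}F(\theta)$.
\end{enumerate}
Suppose there is a constant $C>0$ such that, for every horizon $T$ and all $t\le T$,
\begin{equation}\label{eq:dominance}
(\ell_t/\ell)^d\,\E_m\|\nabla f_{\ell,\Pb_{\theta_t},\Qb}\|_{\Pb_{\theta_t}}^2\ge C\big(\E_mF(\theta_t)-F_\star\big).
\end{equation}
Then $\E_mF(\theta_T)-F_\star\le r_T$ for a deterministic sequence $r_T\to0$.

More precisely, let $c=\kappa C/4$, and choose $t_0$ so that $L\gamma_t\le\lambda_t$, $c\gamma_t\le1$ and $(\ell_t/\ell)^d\le2$ for $t\ge t_0$. Whenever $t_0\le S\le T$,
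\begin{equation}\label{eq:rate}
\E_mF(\theta_T)-F_\star\le2\exp\Big(-c\sum_{t=S}^{T-1}\gamma_t\Big)
+\frac1c\,\sup_{t\ge S}\Big\{\lambda_t\calU^2+\frac{18B^2}{\kappa}\Big(4\eta_t^2+\frac1m\Big)\Big\}.
\end{equation}
\end{theorem}

Appendix~\ref{app:p} contains the proof. The original theorem is a special case.

\begin{cor}[Theorem 4.6 of \citealp{kang}]\label{cor:kang}
Let Assumptions~\ref{ass:kernel}--\ref{ass:residual} hold and let $C>0$. Let $\gamma_t\in(0,\frac1{2C(1-\fR)})$ decrease to $0$ with $\sum_t\gamma_t=\infty$, let $\ell_t$ decrease to $\ell$, and take
\[
\lambda_t\propto\big(\gamma_tp^2(1+\ell^{-1})\ell_t^{-2}\big)^{2/5},\qquad
\sqrt{m(T)}\ge\log(T+1)\sum_{t=0}^T\gamma_t^{3/5}.
\]
In case \textup{(i)} or \textup{(ii)}, suppose that $(\ell_t/\ell)^d\|\nabla f_{\ell,\Pb_{\theta_t},\Qb}\|_{\Pb_{\theta_t}}^2\ge C(F(\theta_t)-F_\star)$ for all $t\le T$ in every run. Then $\E_mF(\theta_T)-F_\star\le r_T$ with $r_T\to0$.
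\end{cor}
\begin{proof}
As $\ell\le\ell_t\le\ell_0$, we have $\lambda_t\asymp\gamma_t^{2/5}$, so $\lambda_t\to0$ and $\lambda_t/\gamma_t\to\infty$. Also $m(T)\ge\gamma_0^{6/5}\log^2(T+1)\to\infty$. Taking expectations gives Eq.~\eqref{eq:dominance}, so Theorem~\ref{thm:p} applies.
\end{proof}

\begin{rem}[Rates]
Kang et al.\ recommend $\gamma_t=\gamma_0(1+t)^{-\beta}$ with $\beta\in(0,1)$, and lengthscales that reach $\ell$ after finitely many steps. With these choices and their $\lambda_t$, taking $S=\lfloor T/2\rfloor$ in Eq.~\eqref{eq:rate} gives an error of $\calO(T^{-2\beta/5}+m^{-1})$. With $\lambda_t=L\gamma_t$ the error is $\calO(T^{-\beta}+m^{-1})$.
\end{rem}

\begin{rem}[The parameter domain]\label{rem:domain}
Kang et al.\ mention projecting an iterate back when it leaves $\Theta$. The scheme in their Theorem~4.6 and its proof is nevertheless Eq.~\eqref{eq:pgd}, and the statement is false if projections are allowed at every step. Take the Gaussian kernel, $d=p=1$, $\Theta=[0,3\pi/4]$, $G_\theta\equiv\sin\theta$, $\Qb=\delta_0$ and $\theta_0=3\pi/4$. At this point $A_t=-2^{-1/2}$ and $\widehat w_t=w_t=2^{-1/2}\ell_t^{-2}e^{-1/(4\ell_t^2)}>0$. Thus $\Delta_t<0$, and the projected iterates stay at $\theta_0$, where $F>0=\min_\Theta F$. Yet Assumptions~\ref{ass:kernel}--\ref{ass:residual} hold with $\fR=0$ and $\calU=\ell^{-2}$, and gradient dominance holds for all small $C$.
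\end{rem}

\section{Conclusions, Limitations and Future Work}

Global convergence of PGD follows from Taylor's formula, the optimality of the ridge update and a scalar recursion. The proof covers the whole of the original theorem and allows a wider range of ridge parameters and sample sizes. It still relies on gradient dominance and the projection-residual condition, which are strong assumptions on the trajectory. Like the original, it treats expectations under $\rho$ as exact, and we have not optimized the constants. Finding useful model classes in which the two trajectory conditions can be verified in advance remains the main open task.

\newpage
\appendix
\numberwithin{equation}{section}
\section*{\centering Appendices}

Appendices~\ref{app:np} and~\ref{app:p} prove the two theorems independently of each other. Both use the three elementary lemmas of Appendix~\ref{app:aux}.

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}

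Write $e_t=\mmd_\ell^2(\Pb_t,\Qb)$, $v=\nabla f_{\ell,\Pb_t,\Qb}$ and $w=\nabla f_{\ell_t,\Pb_t,\Qb}$. For large $t$ we have $2B^2\gamma_t\le1$, $C\gamma_t\le2$ and $(\ell_t/\ell)^d\le2$. Apply Eq.~\eqref{eq:taylor_np} with $\mu=\Pb_t$, $X=\Id$ and $H=-\gamma_tw$, and then use Eq.~\eqref{eq:field_length} and gradient dominance:
\[
\frac{e_{t+1}-e_t}{\gamma_t}\le-2\langle v,w\rangle+\|w\|^2=\|w-v\|^2-\|v\|^2\le4B^2\eta_t^2-\frac C2e_t .
\]
By Lemma~\ref{lem:recursion}, $\limsup_Te_T\le8B^2C^{-1}\sup_{t\ge S}\eta_t^2$ for every large $S$. Now let $S\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:p}}\label{app:p}

Fix $t_0\le S\le T$ and write $e_t=\E_mF(\theta_t)-F_\star\in[0,2]$. Let $S\le t<T$. Since $\Pb_{\theta_t}=(G_{\theta_t})_\#\rho$, Eq.~\eqref{eq:dominance} gives $\E_m\|v_t\|_\rho^2\ge Ce_t/2$. Next, $\E_m\mmd_{\ell_t}^2(\Qm,\Qb)$ is the variance of an average of $m$ independent unit vectors $k_{\ell_t}(\cdot,Y_i)\in\calH_{\ell_t}$, so it is at most $1/m$. Hence $\E_m\varepsilon_t^2\le2B^2(4\eta_t^2+1/m)$. Taking expectations in Proposition~\ref{prop:descent} yields
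\[
e_{t+1}\le(1-c\gamma_t)\,e_t+\gamma_t\Big\{\lambda_t\calU^2+\frac{18B^2}\kappa\Big(4\eta_t^2+\frac1m\Big)\Big\},
\]
and Lemma~\ref{lem:recursion} gives Eq.~\eqref{eq:rate}.

Let $r_T$ be the minimum over $S\in\{t_0,\dots,T\}$ of the right-hand side of Eq.~\eqref{eq:rate}, with $r_T=2$ for $T<t_0$. For fixed $S$, the exponential term and $1/m(T)$ vanish as $T\to\infty$. The remaining terms vanish as $S\to\infty$, because $\lambda_t,\eta_t\to0$. Thus $r_T\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

We drop the index $t$ where possible. By Eqs.~\eqref{eq:field_length} and~\eqref{eq:field_sample}, $\|w-v\|+\|\widehat w-w\|\le\varepsilon$. Hence $\langle v,\widehat w\rangle\ge\|v\|^2-\varepsilon\|v\|$. Moreover, Eq.~\eqref{eq:ridge} and Assumption~\ref{ass:residual} give
\[
\Phi(\Delta)\le\Phi(u^\star)\le\big(\fR\|w\|+\|\widehat w-w\|\big)^2+\lambda\calU^2\le\big(\fR\|v\|+\varepsilon\big)^2+\lambda\calU^2 .
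\]
Therefore
\begin{align*}
\frac{F(\theta_{t+1})-F(\theta_t)}{\gamma}
&\le-2\langle v,A\Delta\rangle+\lambda|\Delta|^2\\
&\le\|v\|^2-2\langle v,\widehat w\rangle+\Phi(\Delta)\\
&\le-\kappa\|v\|^2+4\varepsilon\|v\|+\varepsilon^2+\lambda\calU^2 .
\end{align*}
The first line is Eq.~\eqref{eq:taylor_p} with $h=-\gamma\Delta$ and $L\gamma\le\lambda$. The second is $2\langle v,\widehat w-A\Delta\rangle\le\|v\|^2+\|A\Delta-\widehat w\|^2$. The third inserts the bounds on $\langle v,\widehat w\rangle$ and $\Phi(\Delta)$ and uses $\fR\le1$. The claim follows from $4\varepsilon\|v\|\le\frac\kappa2\|v\|^2+\frac8\kappa\varepsilon^2$ and $\kappa\le1$. \qed

\section{Auxiliary Results}\label{app:aux}

\begin{lem}[Kernel bounds]\label{lem:kernel}
Let Assumption~\ref{ass:kernel} hold and let $a\ge\ell$. Then $\psi_a$ is $C^2$, with $|\nabla\psi_a|\le B$ and $\|\nabla^2\psi_a\|_{\mathrm{op}}\le B^2$. For all probability measures $\Pb,\Qb,\Qb'$, everywhere on $\R^d$,
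\begin{align}
|\nabla f_{a,\Pb,\Qb}-\nabla f_{\ell,\Pb,\Qb}|&\le2B(1-\ell/a),\label{eq:field_length}\\
|\nabla f_{a,\Pb,\Qb'}-\nabla f_{a,\Pb,\Qb}|&\le B\mmd_a(\Qb',\Qb).\label{eq:field_sample}
\end{align}
\end{lem}
\begin{proof}
We use the standard fact that both kernels are Gaussian scale mixtures: $\psi_a(x)=\E\,g(\tau x/a)$, where $g(y)=e^{-|y|^2/2}$, $\tau>0$ and $\E\tau^2=\sigma^2$. For the Gaussian kernel, $\tau=1$. For the Mat\'ern kernel, take $\tau^2=s/W$ with $W\sim\mathrm{Gamma}(s,1)$ and use
\[
2^{1-s}r^sK_s(r)=\int_0^\infty u^{s-1}e^{-u-r^2/(4u)}\,\dd u,\qquad r>0,
\]
which is Eq.~10.32.10 of \citet{nist} for $K_{-s}=K_s$. Put $y=\tau x/a$ and differentiate:
\begin{gather*}
\nabla\psi_a=-a^{-1}\E\big[\tau\,y\,g(y)\big],\qquad
\nabla^2\psi_a=a^{-2}\E\big[\tau^2(yy^\top-\Id)\,g(y)\big],\\
\partial_a\nabla\psi_a=a^{-2}\E\big[\tau\,(2-|y|^2)\,y\,g(y)\big].
\end{gather*}
For $r\ge0$, each of $1$, $r$, $|r^2-1|$ and $r|2-r^2|$ is at most $e^{r^2/2}$. The three integrands thus have norm at most $\tau$, $\tau^2$ and $\tau$. By dominated convergence the differentiation is valid and the derivatives are continuous. They are bounded by $\sigma/a$, $\sigma^2/a^2$ and $\sigma/a^2$. Integrating the last bound from $\ell$ to $a$ gives $|\nabla\psi_a-\nabla\psi_\ell|\le B(1-\ell/a)$. Integrating this against $\Pb$ and $\Qb$ gives Eq.~\eqref{eq:field_length}.

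The function $\phi=f_{a,\Pb,\Qb'}-f_{a,\Pb,\Qb}$ equals $f_{a,\Qb,\Qb'}$, so $\|\phi\|_{\calH_a}=\mmd_a(\Qb',\Qb)$. Since $\psi_a(0)=1$ and $\nabla\psi_a(0)=0$, the reproducing property and the Hessian bound give
\[
|\phi(x)-\phi(x')|\le\|\phi\|_{\calH_a}\sqrt{2-2\psi_a(x-x')}\le B\|\phi\|_{\calH_a}|x-x'| ,
\]
which proves Eq.~\eqref{eq:field_sample}.
\end{proof}

\begin{lem}[Taylor bounds]\label{lem:taylor}
Let Assumption~\ref{ass:kernel} hold. Let $\mu$ be a probability measure, $X$ a measurable $\R^d$-valued map and $v=\nabla f_{\ell,X_\#\mu,\Qb}\circ X$. For every $H\in L_2^d(\mu)$,
\begin{equation}\label{eq:taylor_np}
\mmd_\ell^2\big((X+H)_\#\mu,\Qb\big)\le\mmd_\ell^2(X_\#\mu,\Qb)+2\langle v,H\rangle+2B^2\|H\|^2 .
\end{equation}
If Assumption~\ref{ass:G} also holds and $\theta,\theta+h\in\Theta$, then with $\mu=\rho$ and $X=G_\theta$,
\begin{equation}\label{eq:taylor_p}
F(\theta+h)\le F(\theta)+2\langle v,A_\theta h\rangle+L|h|^2 .
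\end{equation}
\end{lem}
\begin{proof}
Let $(X',H')$ be an independent copy of $(X,H)$, and let $Y\sim\Qb$ be independent of both. By Eq.~\eqref{eq:mmd} and $\|\nabla^2\psi_\ell\|_{\mathrm{op}}\le B^2$, replacing $X$ by $X+H$ increases the squared MMD by at most
\[
\E\big[\nabla\psi_\ell(X-X')^\top(H-H')\big]-2\,\E\big[\nabla\psi_\ell(X-Y)^\top H\big]+\tfrac12B^2\,\E|H-H'|^2+B^2\|H\|^2 .
\]
The first two terms sum to $2\langle v,H\rangle$ because $\nabla\psi_\ell$ is odd. Since $\E|H-H'|^2\le2\|H\|^2$, Eq.~\eqref{eq:taylor_np} follows.

Now take $H=G_{\theta+h}-G_\theta$. Taylor's formula with integral remainder on the segment $[\theta,\theta+h]\subseteq\Theta$, Minkowski's inequality and $\sum_i|h_i|\le\sqrt p\,|h|$ give
\[
\|H\|\le\sqrt{p\fT_2}\,|h|,\qquad\|H-A_\theta h\|\le\tfrac12\,p\sqrt{\fT_3}\,|h|^2 .
\]
Inserting these bounds and $\|v\|\le2B$ into Eq.~\eqref{eq:taylor_np} gives Eq.~\eqref{eq:taylor_p}.
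\end{proof}

\begin{lem}[Scalar recursion]\label{lem:recursion}
Let $c>0$, $b\ge0$ and $e_S\le2$. If $0\le c\gamma_t\le1$ and $e_{t+1}\le(1-c\gamma_t)e_t+\gamma_tb$ for $S\le t<T$, then $e_T\le2\exp(-c\sum_{t=S}^{T-1}\gamma_t)+b/c$.
\end{lem}
\begin{proof}
The hypothesis reads $e_{t+1}-b/c\le(1-c\gamma_t)(e_t-b/c)$. Iterate it, starting from $e_S-b/c\le2$, and use $0\le1-c\gamma_t\le\exp(-c\gamma_t)$.
\end{proof}

\end{document}
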